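\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem*{remark}{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Var}{\mathit{Var}}
\newcommand{\ueq}{\overset{?}{=}}

\title{Bounded ACh Unification: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study unification modulo ACh, the theory of an associative-commutative symbol $+$ with a homomorphism $h$, in the presence of arbitrary free function symbols. Eeralla and Lynch showed that, once a bound $\kappa$ is placed on the nesting of $h$ in the unified terms, a finite complete set of unifiers respecting the bound can be computed. We give a short proof of their theorem, using a different algorithm. The algorithm guesses which subterms become equal, solves one system of linear Diophantine equations for each guess, and then performs an occur check and a bound check. It is not recursive, so it needs no termination measure, and it does not call an AC unification procedure. The only outside result used is that the minimal solutions of a homogeneous linear Diophantine system can be computed.
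\end{abstract}

\section{Introduction}

To unify two terms modulo a theory is to find values for their variables that make them equal in that theory. For example, let $+$ be associative and commutative, and let $h$ satisfy $h(x+y)=h(x)+h(y)$. This theory is called ACh. If $c$ is a constant, then the equation $h(x)+c\ueq x+y$ has the solution
\[
\theta_j=\{x\mapsto c+h(c)+\dots+h^{j-1}(c),\ y\mapsto h^j(c)\}
\]
for every $j\ge 1$. So even a small problem can have solutions in which $h$ is nested arbitrarily deeply.

Homomorphism laws arise in the symbolic analysis of cryptographic protocols~\cite{ALLNR,EKL}. Unfortunately, Narendran proved that ACh unification is undecidable~\cite{Nar}. Eeralla and Lynch~\cite{EL} therefore proposed to look only for unifiers under which $h$ is nested at most $\kappa$ times, with no restriction on the other symbols. Their main theorem is that this problem has a terminating, sound and complete algorithm. In the arXiv version, to which we refer throughout, the algorithm consists of seventeen inference rules, which maintain a table of depths of variables and call an AC unification procedure. Termination is argued from a six-component lexicographic measure and from Fages' termination theorem for AC unification~\cite{Fag}.

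Our aim is a simpler proof of this theorem, for the same signatures and the same notion of bound. We do not re-examine the rules of~\cite{EL}; we give another algorithm that meets the same specification. The idea is as follows. Modulo ACh, a term is a linear combination of atoms with coefficients in $\N[X]$, where $X$ stands for $h$. Under a bounded unifier, the coefficients of any one atom in the subterms of the problem have degree at most $\kappa$, so they solve a finite linear system over $\N$. If this system also records which subterms become equal, then no equation between free symbols ever has to be decomposed. The free symbols only give an acyclic list of definitions, which we unfold.

The ingredients are classical. Building unifiers from subsets of the minimal solutions of a Diophantine equation goes back to Stickel~\cite{Sti} and to Livesey and Siekmann~\cite{LS}, and whole systems of equations are used by Boudet, Contejean and Devie~\cite{BCD}. Treating a homomorphism as an indeterminate comes from the work of Baader and Nutt on commutative, or monoidal, theories~\cite{BN}; see also~\cite{Nar}. Guessing equalities in advance comes from the combination methods of Schmidt-Schau\ss~\cite{SS} and of Baader and Schulz~\cite{BSch}. Closest in spirit is the AC unification algorithm of Kapur and Narendran~\cite{KN}, which is derived from a nondeterministic decision procedure and whose termination is also easy. Our contribution is to combine these ideas into a direct proof for bounded ACh unification.

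\section{Preliminary}

\subsection{Basic Notation}

We follow the notation of~\cite{BSny}. Terms are built from a countably infinite set of variables, a binary symbol $+$, a unary symbol $h$, and any set of further symbols of fixed arities, which are called \emph{free}. Constants are free symbols of arity $0$. Substitutions are written on the right, so $t\sigma\rho$ means $(t\sigma)\rho$. Between terms, $=$ denotes syntactic identity.

The \emph{h-height} $h_h(t)$ of a term $t$ is the largest number of occurrences of $h$ on a path from the root of $t$ to a leaf. It does not increase when we pass to a subterm, and it does not decrease when we apply a substitution. The \emph{size} $|t|$ is the number of occurrences in $t$ of variables and of function symbols other than $h$.

\subsection{ACh Theory}

The theory ACh is given by the identities
\[
x+(y+z)\approx(x+y)+z,\qquad x+y\approx y+x,\qquad h(x+y)\approx h(x)+h(y).
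\]
A \emph{replacement} turns a subterm that is an instance of either side of an identity into the same instance of the other side. We write $s\equiv t$ if finitely many replacements lead from $s$ to $t$.

\begin{definition}[Bounded Unifier, Complete Set]
A \emph{problem} $\Gamma$ is a finite set of equations $s\ueq t$, and $\Var(\Gamma)$ is the set of its variables. A substitution $\theta$ is a \emph{unifier} of $\Gamma$ if $s\theta\equiv t\theta$ for each of these equations. As in~\cite{EL}, it is \emph{$\kappa$-bounded} if moreover $h_h(s\theta)\le\kappa$ and $h_h(t\theta)\le\kappa$ for each of them.

We write $\sigma\lesssim\theta$ if there is a substitution $\rho$ with $x\sigma\rho\equiv x\theta$ for all $x\in\Var(\Gamma)$. A set $\Sigma$ of $\kappa$-bounded unifiers of $\Gamma$ is \emph{complete} if, for every $\kappa$-bounded unifier $\theta$ of $\Gamma$, some $\sigma\in\Sigma$ satisfies $\sigma\lesssim\theta$.
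\end{definition}

\begin{lemma}\label{lem:inv}
Let $s\equiv t$. Then $h_h(s)=h_h(t)$ and $|s|=|t|$. If $s=f(s_1,\dots,s_n)$ with $f$ free, then $t=f(t_1,\dots,t_n)$ with $s_i\equiv t_i$ for all $i$.
\end{lemma}

\begin{proof}
It suffices to consider one replacement. The two sides of any instance of an identity have the same h-height and the same size, which gives the first claim. Each side has root $+$ or $h$, so a replacement in $f(s_1,\dots,s_n)$ takes place inside some $s_i$.
\end{proof}

\subsection{Coefficients}

Let $\N[X]$ be the set of polynomials with coefficients in $\N=\{0,1,\dots\}$. For $p=\sum_i c_iX^i$ and a term $t$, let $p\cdot t$ be the sum that contains $c_i$ copies of $h^i(t)$ for each $i$. In a sum $\sum_j p_j\cdot t_j$ we omit the summands with $p_j=0$, so a finite sum of this kind denotes a term whenever some $p_j\ne0$. The identities of ACh give
\begin{equation}\label{eq:laws}
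(p+q)\cdot t\equiv p\cdot t+q\cdot t,\qquad
p\cdot(s+t)\equiv p\cdot s+p\cdot t,\qquad
p\cdot(q\cdot t)\equiv(pq)\cdot t .
\end{equation}

\begin{definition}[Atom, Coefficient]
An \emph{atom} is a variable or a term whose root is free. Fix a set $A$ containing exactly one atom from each $\equiv$-class of atoms. For $a\in A$, the \emph{coefficient} $[t]_a\in\N[X]$ is defined by
\[
[s+t]_a=[s]_a+[t]_a,\qquad [h(t)]_a=X\,[t]_a,
\]
and, when $t$ is an atom, by $[t]_a=1$ if $t\equiv a$ and $[t]_a=0$ otherwise.
\end{definition}

\begin{lemma}\label{lem:coef}
Let $s$ and $t$ be terms.
\begin{enumerate}
\item[(a)] The set of $a\in A$ with $[t]_a\neq0$ is finite and nonempty, these coefficients have degree at most $h_h(t)$, and $t\equiv\sum_{a\in A}[t]_a\cdot a$.
\item[(b)] If $s\equiv t$, then $[s]_a=[t]_a$ for all $a\in A$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) holds for atoms, and by \eqref{eq:laws} it is preserved by forming sums and by applying $h$.

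For (b), consider one replacement and use induction on $s$. If the replacement is at the root, the claim is the associativity or commutativity of addition in $\N[X]$, or the law $X(p+q)=Xp+Xq$. If it is below a free root, then $s$ and $t$ are equivalent atoms. If it is below a root $+$ or $h$, apply the induction hypothesis to the argument that changes.
\end{proof}

\subsection{Linear Diophantine Systems}

We use the following classical fact. An algorithm is given by Contejean and Devie~\cite{CD}.

\begin{fact}\label{fact:basis}
Let $M$ be an integer matrix with $n$ columns. The componentwise minimal nonzero solutions $v\in\N^n$ of $Mv=0$ form a finite set, called the \emph{basis}, which can be computed from $M$. Every solution in $\N^n$ is a linear combination of basis elements with coefficients in $\N$.
\end{fact}

\section{Unification Algorithm}

\subsection{Problem Format}

Fix a problem $\Gamma$ and a bound $\kappa\in\N$. Let $S$ be the finite set of all subterms of the sides of the equations in $\Gamma$, including the sides themselves. We regard $\Gamma$ as a subset of $S\times S$.

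\begin{definition}[Weighting]
Let $E\subseteq S\times S$. An \emph{$E$-weighting} is a map $v\colon S\to\N[X]$ whose nonzero values have degree at most $\kappa$ and which satisfies
\begin{align*}
v(s+t)&=v(s)+v(t) &&\text{whenever } s+t\in S,\\
v(h(s))&=X\,v(s) &&\text{whenever } h(s)\in S,\\
v(s)&=v(t) &&\text{whenever } (s,t)\in E.
\end{align*}
\end{definition}

Each value $v(s)$ is a list of $\kappa+1$ natural numbers. Comparing the coefficients of $1,X,\dots,X^{\kappa+1}$ turns the three conditions into a finite homogeneous linear system in these numbers. Let $B_E$ be its basis. Thus $B_E$ is a finite, computable set of nonzero $E$-weightings, and every $E$-weighting is an $\N$-linear combination of them.

\subsection{Steps of the Algorithm}

\begin{definition}[Triangular Set]
A set of equations is \emph{triangular} if it can be listed as
\[
w_1\ueq r_1,\ \dots,\ w_m\ueq r_m\qquad(m\ge0),
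\]
where $w_1,\dots,w_m$ are distinct variables and $w_i$ does not occur in $r_j$ for $i\le j$. For such a list, the \emph{unfolding} is the substitution $\mu=\mu_1\cdots\mu_m$, where $\mu_j=\{w_j\mapsto r_j\}$.
\end{definition}

\begin{center}
\fbox{\begin{minipage}{0.94\textwidth}
\smallskip
\textbf{Algorithm 1}

\smallskip
\textbf{Input:} a problem $\Gamma$ and a bound $\kappa$.

\textbf{Output:} the set $\Sigma$ of all substitutions accepted in Step 4, over all choices of $E$ and $C$.
\begin{enumerate}
\item \textbf{Identification.} Choose a set $E$ with $\Gamma\subseteq E\subseteq S\times S$.
\item \textbf{Linear Solving.} Compute $B_E$. Choose $C\subseteq B_E$ such that for every $s\in S$ some $b\in C$ has $b(s)\ne0$. Take distinct fresh variables $z_b$ for $b\in C$, and put
\[
u_s=\sum_{b\in C}b(s)\cdot z_b\qquad(s\in S).
\]
\item \textbf{Occur Check.} Discard the choice unless the set
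\[
D=\{\,u_s\ueq f(u_{s_1},\dots,u_{s_n})\mid s=f(s_1,\dots,s_n)\in S,\ f\text{ free}\,\}
\]
is triangular. If it is, let $\mu$ be the unfolding of any triangular listing of $D$, and put $\sigma=\{x\mapsto u_x\mu\mid x\in\Var(\Gamma)\}$.
\item \textbf{Bound Check.} Accept $\sigma$ if $h_h(s\sigma)\le\kappa$ for every side $s$ of an equation in $\Gamma$.
\end{enumerate}
\smallskip
\end{minipage}}
\end{center}

The sums in Step 2 are written with a fixed order and bracketing, so that the term $u_s$ depends only on the tuple $(b(s))_{b\in C}$. Since every $b\in C$ is an $E$-weighting, this convention and \eqref{eq:laws} give
\begin{align}
u_s&=u_t &&\text{if }(s,t)\in E,\label{eq:E}\\
u_{s+t}&\equiv u_s+u_t &&\text{if } s+t\in S,\label{eq:plus}\\
u_{h(s)}&\equiv h(u_s) &&\text{if } h(s)\in S.\label{eq:h}
\end{align}
Note that $D$ is a set, so an equation that arises from several subterms counts only once.

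\begin{example}
Let $\Gamma=\{h(x)+c\ueq x+y\}$, $\kappa=1$ and $E=\Gamma$. A weighting is determined by its values $(p,q,r)$ at $(x,y,c)$. Here $p$ must be constant and $Xp+r=p+q$, so the basis is
\[
b_1=(1,X,1),\qquad b_2=(0,1,1),\qquad b_3=(0,X,X).
\]
Step 2 requires $b_1\in C$. Step 3 requires $u_c$ to be a variable, which leaves only $C=\{b_1\}$. Writing $z$ for $z_{b_1}$, we get $u_x=u_c=z$, $u_y=h(z)$ and $D=\{z\ueq c\}$. The algorithm accepts $\{x\mapsto c,\ y\mapsto h(c)\}$.
\end{example}

\begin{example}
Let $\Gamma=\{f(x)\ueq f(y)\}$ with $f$ free, and let $\kappa=0$. The choice $E=\Gamma$ gives $D=\{z_3\ueq f(z_1),\ z_3\ueq f(z_2)\}$ and is discarded. The choice $E=\Gamma\cup\{(x,y)\}$ gives $u_x=u_y=z_1$ and $D=\{z_2\ueq f(z_1)\}$, and the algorithm accepts $\{x\mapsto z_1,\ y\mapsto z_1\}$. In this way Step 1 does the work of a decomposition rule.
\end{example}

\section{Proof of Correctness}

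We treat termination, soundness and completeness in turn, for an arbitrary problem $\Gamma$ and bound $\kappa$.

\subsection{Termination}

\begin{theorem}[Termination]\label{thm:term}
Algorithm 1 terminates, and $\Sigma$ is finite.
\end{theorem}

\begin{proof}
There are finitely many sets $E$. By Fact~\ref{fact:basis}, each $B_E$ is finite and computable, so there are finitely many sets $C$. For each choice, Steps 3 and 4 are finite computations that yield at most one substitution.
\end{proof}

\subsection{Soundness}

\begin{lemma}\label{lem:sound}
If a choice of $E$ and $C$ passes Step 3, then $s\sigma\equiv u_s\mu$ for all $s\in S$.
\end{lemma}

\begin{proof}
First, $\mu$ makes the two sides of each equation $w_j\ueq r_j$ of $D$ identical. Indeed, $w_j$ differs from $w_1,\dots,w_{j-1}$, and $r_j$ contains none of $w_1,\dots,w_j$, so $w_j\mu=r_j\mu_{j+1}\cdots\mu_m=r_j\mu$.

Now use induction on $s$. For a variable, the claim is the definition of $\sigma$. If the root of $s$ is $+$ or $h$, the claim follows from the induction hypothesis and \eqref{eq:plus} or \eqref{eq:h}. If $s=f(s_1,\dots,s_n)$ with $f$ free, then the induction hypothesis and the first paragraph give $s\sigma\equiv f(u_{s_1},\dots,u_{s_n})\mu=u_s\mu$.
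\end{proof}

\begin{theorem}[Soundness]\label{thm:sound}
Every $\sigma\in\Sigma$ is a $\kappa$-bounded unifier of $\Gamma$.
\end{theorem}

\begin{proof}
Let $s\ueq t$ be in $\Gamma$. Then $(s,t)\in E$, so Lemma~\ref{lem:sound} and \eqref{eq:E} give $s\sigma\equiv u_s\mu=u_t\mu\equiv t\sigma$. The bound holds by Step 4.
\end{proof}

\subsection{Completeness}

Let $\theta$ be a $\kappa$-bounded unifier of $\Gamma$. In Step 1 we choose
\[
E=\{(s,t)\in S\times S\mid s\theta\equiv t\theta\},
\]
which contains $\Gamma$.

\begin{lemma}\label{lem:linear}
There are a choice of $C$ in Step 2 and a substitution $\rho$ such that $u_s\rho\equiv s\theta$ for all $s\in S$.
\end{lemma}

\begin{proof}
For $a\in A$, define $v_a(s)=[s\theta]_a$. This is an $E$-weighting. The conditions for $+$ and $h$ hold by the definition of coefficients, and the condition for $E$ holds by Lemma~\ref{lem:coef}(b). The degree bound holds by Lemma~\ref{lem:coef}(a), because $s\theta$ is a subterm of a side of an equation in $\Gamma\theta$, and so $h_h(s\theta)\le\kappa$. Hence we can write
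\[
v_a=\sum_{b\in B_E}n_{a,b}\,b\qquad\text{with } n_{a,b}\in\N .
\]
Only finitely many $v_a$ are nonzero, so only finitely many $n_{a,b}$ are nonzero.

Let $C$ be the set of those $b\in B_E$ for which some $n_{a,b}$ is nonzero. For each $s\in S$, some $v_a(s)$ is nonzero by Lemma~\ref{lem:coef}(a), and therefore $b(s)\ne0$ for some $b\in C$. So $C$ is allowed in Step 2. For $b\in C$, let $z_b\rho$ be the nonempty sum $\sum_a n_{a,b}\cdot a$. By \eqref{eq:laws} and Lemma~\ref{lem:coef}(a),
\[
u_s\rho
\equiv\sum_{b\in C}b(s)\cdot\Bigl(\sum_{a}n_{a,b}\cdot a\Bigr)
\equiv\sum_{a}\Bigl(\sum_{b\in C}n_{a,b}\,b(s)\Bigr)\cdot a
\equiv\sum_{a}[s\theta]_a\cdot a
\equiv s\theta .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:free}
For these $E$, $C$ and $\rho$, the substitution $\rho$ is a unifier of $D$, and $D$ is triangular.
\end{lemma}

\begin{proof}
Let $s=f(s_1,\dots,s_n)\in S$ with $f$ free. By Lemma~\ref{lem:linear},
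\[
u_s\rho\equiv f(s_1\theta,\dots,s_n\theta)\equiv f(u_{s_1},\dots,u_{s_n})\rho ,
\]
so $\rho$ is a unifier of $D$. Triangularity follows from three observations.

\emph{Every left side is a variable.} By Lemma~\ref{lem:inv}, the root of $u_s\rho$ is $f$. Since $u_s$ contains no free symbol, $u_s$ must be a variable.

\emph{Equations with the same left side coincide.} Suppose that $u_s=u_t$, where $t\in S$ also has a free root. Then $s\theta\equiv u_s\rho=u_t\rho\equiv t\theta$. By Lemma~\ref{lem:inv}, we have $t=f(t_1,\dots,t_n)$ and $s_i\theta\equiv t_i\theta$ for all $i$. Thus $(s_i,t_i)\in E$, and \eqref{eq:E} gives $u_{s_i}=u_{t_i}$ for all $i$.

\emph{There is no cycle.} List the equations of $D$ as $w_j\ueq r_j$ so that $|w_1\rho|\ge\dots\ge|w_m\rho|$. If $w_i$ occurs in $r_j$, then it occurs below the free root of $r_j$. Hence $|w_i\rho|<|r_j\rho|=|w_j\rho|$, where the equality holds by Lemma~\ref{lem:inv}. So $i>j$.
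\end{proof}

\begin{theorem}[Completeness]\label{thm:compl}
For every $\kappa$-bounded unifier $\theta$ of $\Gamma$, some $\sigma\in\Sigma$ satisfies $\sigma\lesssim\theta$.
\end{theorem}

\begin{proof}
Take $E$, $C$ and $\rho$ as above. By Lemma~\ref{lem:free}, Step 3 succeeds and produces $\mu=\mu_1\cdots\mu_m$ and $\sigma$. Since $\rho$ is a unifier of $D$, we have $t\mu_j\rho\equiv t\rho$ for every $j$ and every term $t$. Removing the factors of $\mu$ from right to left gives $t\mu\rho\equiv t\rho$. Therefore
\[
x\sigma\rho=u_x\mu\rho\equiv u_x\rho\equiv x\theta\qquad\text{for all }x\in\Var(\Gamma),
\]
that is, $\sigma\lesssim\theta$. Finally, let $s$ be a side of an equation in $\Gamma$. Then $s\sigma\rho\equiv s\theta$, so Lemma~\ref{lem:inv} gives $h_h(s\sigma)\le h_h(s\sigma\rho)=h_h(s\theta)\le\kappa$. Hence Step 4 accepts $\sigma$.
\end{proof}

Theorems~\ref{thm:term}, \ref{thm:sound} and~\ref{thm:compl} together give the theorem of Eeralla and Lynch.

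\begin{theorem}[Bounded ACh Unification]
Given an ACh unification problem $\Gamma$ with arbitrary free function symbols and a bound $\kappa\in\N$, one can compute a finite complete set of $\kappa$-bounded unifiers of $\Gamma$. This set is empty exactly when $\Gamma$ has no $\kappa$-bounded unifier. In particular, the existence of a $\kappa$-bounded unifier is decidable.
\end{theorem}

\begin{remark}
The output specification in~\cite{EL} asks for a complete set of $\kappa$-bounded unifiers, but the completeness theorem there does not repeat that $\theta$ is bounded. It must be read with this hypothesis, because no finite set of unifiers covers all unifiers of $h(x)+c\ueq x+y$. To see this, let $\theta$ be any unifier, and put $p=[x\theta]_a$ and $q=[y\theta]_a$. Then $Xp+[c]_a=p+q$, and setting $X=1$ gives $q(1)=[c]_a$. For $a\ne c$ this forces $q=p=0$. For $a=c$ it forces $q=X^j$ and $p=1+X+\dots+X^{j-1}$ for some $j$. So, up to $\equiv$, the unifiers on $\{x,y\}$ are exactly the substitutions $\theta_j$ of the introduction. These are ground and pairwise inequivalent.
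\end{remark}

\section{Conclusion}

We have reproved that a finite complete set of $\kappa$-bounded ACh unifiers can be computed. The bound makes the linear system finite, and guessing the equalities between subterms reduces the treatment of free symbols to an occur check. When $h$ does not occur in $\Gamma$ and $\kappa=0$, the task is AC unification with one AC symbol and free symbols, so that case is proved here and not assumed. The algorithm was designed to have a short correctness proof. It enumerates many choices, its output may contain redundant unifiers, and we have not implemented it.

\begin{thebibliography}{99}

\bibitem{ALLNR}
S.~Anantharaman, H.~Lin, C.~Lynch, P.~Narendran and M.~Rusinowitch.
Unification modulo homomorphic encryption.
\emph{Journal of Automated Reasoning} 48, 2012.

\bibitem{BN}
F.~Baader and W.~Nutt.
Combination problems for commutative/monoidal theories or how algebra can help in equational unification.
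\emph{Applicable Algebra in Engineering, Communication and Computing} 7, 1996.

\bibitem{BSch}
F.~Baader and K.~U. Schulz.
Unification in the union of disjoint equational theories: Combining decision procedures.
\emph{Journal of Symbolic Computation} 21, 1996.

\bibitem{BSny}
F.~Baader and W.~Snyder.
Unification theory.
In \emph{Handbook of Automated Reasoning}. Elsevier, 2001.

\bibitem{BCD}
A.~Boudet, E.~Contejean and H.~Devie.
A new AC unification algorithm with an algorithm for solving systems of Diophantine equations.
In \emph{Proceedings of LICS}, 1990.

\bibitem{CD}
E.~Contejean and H.~Devie.
An efficient incremental algorithm for solving systems of linear Diophantine equations.
\emph{Information and Computation} 113, 1994.

\bibitem{EL}
A.~K. Eeralla and C.~Lynch.
Bounded ACh unification.
arXiv:1811.05602, 2018. Journal version in \emph{Mathematical Structures in Computer Science} 30, 2020.

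\bibitem{EKL}
S.~Escobar, D.~Kapur, C.~Lynch, C.~Meadows, J.~Meseguer, P.~Narendran and R.~Sasse.
Protocol analysis in Maude-NPA using unification modulo homomorphic encryption.
In \emph{Proceedings of PPDP}, 2011.

\bibitem{Fag}
F.~Fages.
Associative-commutative unification.
\emph{Journal of Symbolic Computation} 3, 1987.

\bibitem{KN}
D.~Kapur and P.~Narendran.
Double-exponential complexity of computing a complete set of AC-unifiers.
In \emph{Proceedings of LICS}, 1992.

\bibitem{LS}
M.~Livesey and J.~Siekmann.
Unification of A+C-terms (bags) and A+C+I-terms (sets).
Technical report, Universit\"at Karlsruhe, 1976.

\bibitem{Nar}
P.~Narendran.
Solving linear equations over polynomial semirings.
In \emph{Proceedings of LICS}, 1996.

\bibitem{SS}
M.~Schmidt-Schau\ss.
Unification in a combination of arbitrary disjoint equational theories.
\emph{Journal of Symbolic Computation} 8, 1989.

\bibitem{Sti}
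M.~E. Stickel.
A unification algorithm for associative-commutative functions.
\emph{Journal of the ACM} 28, 1981.

\end{thebibliography}

\end{document}
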